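# An area law for metastable and coherent sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor methods for Koopman operators rest on the expectation that the slow observables of a high-dimensional system have low rank. We prove this for jump processes and diffusions with local interactions on an arbitrary graph of bounded degree. The evolution is assumed to be hyperbounded, as it is under a defective logarithmic Sobolev inequality. Across any cut, metastable and coherent sets can be approximated, up to an error set by their leakage, with a rank that does not depend on the dimension or the lag time. The logarithm of the rank is at most linear in the defect and in the number of severed interactions. For reversible systems, the same holds to any accuracy for all combinations of eigenfunctions with rates below twice the logarithmic Sobolev constant, and this threshold is sharp. No spectral gap is assumed. For bounded cutwidth and defect, the resulting tensor train ranks are polynomial in the dimension and the inverse accuracy.

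## 1 Introduction

The long-lived structures of a stochastic dynamical system are encoded in its evolution operators. Metastable sets of a reversible system are read off from the leading eigenfunctions of the Koopman operator [1], and coherent sets of a time-dependent system from its leading singular functions [2]. In molecular dynamics, these functions depend on very many variables.

Nüske, Gelß, Klus and Clementi [3] proposed to compute them from data in the *tensor train* (TT) format [4]; see [5] for recent developments. They proved that their method, AMUSEt, converges at fixed ranks as the amount of data grows. How large the ranks have to be was left open. In their experiments, the required ranks increased when features were added, which they attributed to the need to carry information from core to core. The whole approach thus depends on one question: do metastable and coherent sets have ranks that stay moderate as the dimension grows?

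Earlier rank estimates address other situations. Those of Kressner and Uschmajew [6] for eigenvectors need a spectral gap and control of the overlap with a low-rank starting vector. Gelß, Matera, Schneider and Uschmajew [7] treat linear equations and evolution problems on chains with low-rank data, and leave out eigenproblems because of this overlap.

Quantum *area laws* are known for ground states and low-energy spaces of chains [8, 9], for gapped ground states in two dimensions [10, 11], and in general geometries along a gapped adiabatic path [12]. If the two sides of a cut have no further structure, a gap is not sufficient [13]. For an ergodic Markov generator, however, the ground state is the constant function. The functions of interest are excited states, often highly degenerate, and for coherent sets there is no fixed generator at all. Area laws for the mutual information of stationary and metastable states [14, 15] concern distributions rather than the functions that tell them apart.

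In this study, we prove an area law for the slow observables themselves, with no restriction on the geometry. Let $\alpha$ and $D$ be the rate and the defect of hyperboundedness (Definition 2), and let $b$ be the number of interactions severed by a cut. Our rank bound is

$$
R(b,\varepsilon)=\exp\big(C\,[\,1+D+(1+1/\alpha)\,b\,]\big)\;\varepsilon^{-C}, \tag{1}
$$

where $C$ does not depend on the dimension $d$, the lag time, $b$ or $D$. The contributions are as follows:

- First, the indicator of any metastable or coherent set is within $2\sqrt{\text{leakage}}+\varepsilon$ of a function of rank $R(b,\varepsilon)$. In addition, *every* normalized observable, whatever its rank, is within $9e^{-\gamma\tau}+\varepsilon$ of such a function after evolving for time $\tau$, for each $\gamma<2\alpha$. Neither reversibility nor stationarity is needed.
- Second, for reversible systems and $\lambda<2\alpha$, every normalized combination of eigenfunctions with rates at most $\lambda$ is within $\varepsilon$ of rank $R(b,\varepsilon)$.
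- Third, if the variables are ordered with cutwidth $w$, these combinations have TT approximations of rank $R(w,\varepsilon/d)$. The exponent of $d/\varepsilon$ is independent of $w$.
- Finally, the threshold $2\alpha$ and the exponential dependence on $b$ and on $D$ cannot be improved.

Section 2 fixes the setting. Section 3 writes local dynamics as a mixture of product dynamics, and Section 4 analyzes such mixtures. The main theorem follows in Section 5, the examples showing sharpness in Section 6, and a summary in Section 7.

## 2 Basic Concepts

We introduce the systems under study and then recall what is needed about tensor ranks. Table 1 lists the recurring notation.

| Symbol | Description |
|---|---|
| $\rho_t$, $\mathcal K_\tau$ | law at time $t$, Koopman operator with lag $\tau$ |
| $A$, $B$, $\partial A$ | set of sites, its complement, interactions meeting both |
| $\Delta$, $q$, $\beta$ | locality, number of states per site, bound on interactions |
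| $\alpha$, $D$, $\tau_0$ | rate, defect and time step of hyperboundedness |
| $\Lambda$, $s$, $Z$ | separability constants, transcript |
| $[Y]_a$ | $(\mathbb E\lvert Y\rvert^a)^{1/a}$ for a random variable $Y$ and $a>0$ |

*Table 1: Notation.*

### 2.1 Evolution Operators of Local Systems

#### 2.1.1 Evolution Operators

Let $\mathcal X_t$ be a Markov process on $\Omega=\Omega_1\times\dots\times\Omega_d$ with laws $\rho_t$. The Koopman operators

$$
\mathcal K_{t,t'}g(x)=\mathbb E[g(\mathcal X_{t'})\mid \mathcal X_t=x]
$$

are contractions from $L^p(\rho_{t'})$ to $L^p(\rho_t)$. We write $\mathcal K_\tau=\mathcal K_{0,\tau}$. A pair of sets $S,S'\subset\Omega$ is *coherent* if its *leakage*

$$
\operatorname{leak}_\tau(S,S')=\mathbb P\big(1_S(\mathcal X_0)\neq 1_{S'}(\mathcal X_\tau)\big)
$$

is small. A *metastable* set is the case $S=S'$ for a stationary process. We call the system *reversible* if it is time-homogeneous and reversible with respect to $\rho_0$. Then $\mathcal K_\tau=e^{\tau\mathcal L}$, where $-\mathcal L\ge0$ is self-adjoint, and the eigenvalues of $-\mathcal L$ are the *rates*.

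#### 2.1.2 Local Systems

Let $\mathcal I$ be a family of nonempty subsets of $\{1,\dots,d\}$, called *interactions*; repetitions are allowed. Each interaction contains at most $\Delta$ sites, and each site lies in at most $\Delta$ interactions. For a set of sites $A$ with complement $B$, let $\partial A$ be the family of interactions meeting both.

**Definition 1 (Local System).** A *local system* has an initial density of Gibbs form,

$$
\rho_0(x)\propto\exp\Big(-\sum_iU_i(x_i)-\sum_{I\in\mathcal I}U_I(x_I)\Big),\qquad |U_I|\le\beta,
$$

with continuous $U_i$, and dynamics of one of the following two types.

- **(J)** Each $\Omega_i$ has $q$ elements. Each $I\in\mathcal I$ carries an independent Poisson clock of rate one. When it rings at time $t$, the value $x_I$ is redrawn from an arbitrary Markov kernel $P_I(t,x_I,\cdot)$.
- **(D)** Each $\Omega_i$ is the circle $\mathbb R/2\pi\mathbb Z$, and, with a standard Brownian motion $\mathcal B$,
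$$
d\mathcal X_{t,i}=\Big(F_i(t,\mathcal X_{t,i})-\sum_I\partial_iW_I(t,\mathcal X_{t,I})\Big)dt+\sqrt2\,d\mathcal B_{t,i}.
$$
The $C^{\Delta+2}$ norms of $F_i$, $W_I$ and $U_I$ are at most $\beta$.

Type (J) includes Glauber and exchange dynamics. Type (D) includes overdamped Langevin dynamics of angles, possibly with time-dependent potentials and non-conservative driving. Densities refer to counting or Lebesgue measure. Unless stated otherwise, $C$ denotes constants depending only on $\Delta,q,\beta$.

#### 2.1.3 Hyperboundedness

**Definition 2 (Hyperboundedness).** Let $\alpha>0$, $D\ge0$ and $\tau_0=(\log 3)/\alpha$. The system is *hyperbounded with rate $\alpha$ and defect $D$* if

$$
\|\mathcal K_{t,t+\tau_0}\|_{L^{4/3}(\rho_{t+\tau_0})\to L^4(\rho_t)}\le e^{D/2}\qquad\text{for } t=0,\tau_0,2\tau_0,\dots \tag{2}
$$

**Remark 1.**

(i) For a reversible system with Dirichlet form $\mathcal E$, Gross's theorem [16], [17, Section 6.1] gives (2) whenever the defective logarithmic Sobolev inequality
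$$
\operatorname{Ent}_{\rho_0}(f^2)\le\tfrac2\alpha\,\mathcal E(f,f)+D\,\|f\|^2_{L^2(\rho_0)} \tag{3}
$$
holds. For driven diffusions it suffices that every $\rho_t$ satisfies (3) with $\mathcal E(f,f)=\int|\nabla f|^2d\rho_t$. Indeed, the dynamics enters Gross's proof only through the identity $\frac d{dt}\int u^p\,d\rho_t=p(p-1)\int u^{p-2}|\nabla u|^2d\rho_t$ for $u=\mathcal K_{t,t'}g>0$, which remains valid.

(ii) The condition allows arbitrarily slow transitions. Consider a diffusion or a heat-bath dynamics with $\rho_0=\sum_jc_j\mu_j$, where each $\mu_j$ satisfies (3) with its own Dirichlet form and no defect. The form of $\rho_0$ dominates the mixture of these forms, so the chain rule for entropy gives (3) with $D=\log(1/\min_j c_j)$. Thus $\alpha$ describes relaxation inside the metastable states, and $D$ their statistical weights.

### 2.2 Low-rank Tensor Representations

We write $\operatorname{rank}_Af\le r$ if $f(x)=\sum_{j\le r}a_j(x_A)b_j(x_B)$. Ranks are subadditive under sums and submultiplicative under products. The *TT ranks* of $f$ are its ranks across $A_k=\{1,\dots,k\}$, $k<d$. They are at most $r$ exactly when $f(x)=G_1(x_1)\cdots G_d(x_d)$ with matrices of size at most $r\times r$. The *cutwidth* of the ordering is $w=\max_k|\partial A_k|$.

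We use the TT-SVD bound [4, 18]. In $L^2$ of a *product* measure, suppose that $\psi$ is within $\theta$ of rank $r$ across each $A_k$. Then there is $\varphi$ with TT ranks at most $r$ such that $\|\psi-\varphi\|\le\sqrt d\,\theta$ and $\|\varphi\|\le\|\psi\|$.

## 3 Separable Representations

We now show that the two sides of a cut evolve independently once an auxiliary variable, the *transcript*, is given. The idea comes from common information [19] and from the rectangle property of communication protocols [20].

**Definition 3 (Separable Kernel).** Let $\Lambda\ge1$ and $s\in(0,1]$. A Markov kernel $K$ on $\Omega_A\times\Omega_B$ is *$(\Lambda,s)$-separable* if there are a probability measure $m$, finite nonnegative product kernels $K_z=K_z^A\otimes K_z^B$ and a function $\ell$ such that

$$
K=\int K_z\,m(dz),\qquad K_z\le\ell(z)K,\qquad \sup_x\int\ell(z)^sK_z(x,\Omega)\,m(dz)\le\Lambda^s .
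$$

Probability measures are treated as kernels that do not depend on $x$. By Jensen's inequality, the property persists when $s$ is decreased. All spaces are standard Borel.

### 3.1 Gibbs Measures and Diffusions

Say that a function $\Phi(\omega_A,\omega_B)$ has *weight at most $c$* if

$$
\Phi(\omega_A,\omega_B)=\int a_\theta(\omega_A)\,b_\theta(\omega_B)\,\nu(d\theta),\qquad |a_\theta|,|b_\theta|\le1,
$$

for a positive measure $\nu$ of mass at most $c$. Weight is subadditive and submultiplicative, and it bounds $|\Phi|$.

**Lemma 1.** *Suppose that $K(x,\cdot)$ is the law of $(Y_A(\omega_A),Y_B(\omega_B))$ under $e^{\Phi}\,P^A_{x_A}\otimes P^B_{x_B}$, where $P^A,P^B$ are Markov kernels and $\Phi$ has weight at most $c$. Then $K$ is $(e^{16c},1)$-separable.*

*Proof.* Let $z$ be a Poisson point process with intensity $\nu$, each point $\theta$ being marked by an independent uniform sign $\varsigma$. Let $m$ be its law, and put

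$$
a_z=\prod_{(\theta,\varsigma)\in z}(1+\varsigma a_\theta),\qquad b_z=\prod_{(\theta,\varsigma)\in z}(1+\varsigma b_\theta).
$$

Averaging $a_zb_z$ over the signs gives $\prod(1+a_\theta b_\theta)$, whose expectation is $e^\Phi$. Let $K_z(x,\cdot)$ be the image of $(a_zP^A_{x_A})\otimes(b_zP^B_{x_B})$, so that $K=\int K_z\,dm$. Since $0\le a_zb_z\le4^{|z|}\le4^{|z|}e^ce^\Phi$, we may take $\ell(z)=4^{|z|}e^c$. Finally, $\int\ell(z)K_z(x,\Omega)\,dm\le e^c\,\mathbb E\,16^{|z|}\le e^{16c}$. ∎

**Proposition 1.** *The initial law of a local system is $(e^{C|\partial A|},1)$-separable, and its marginals satisfy $\rho_0^A\otimes\rho_0^B\le e^{C|\partial A|}\rho_0$. For type (D), each $\mathcal K_{t,t+\tau_0}$ is $(e^{C(1+\tau_0)|\partial A|},1)$-separable.*

*Proof.* Each $U_I$ has weight at most $C$. For type (J), expand it in indicator functions. For type (D), use that a $C^\Delta$ function of at most $\Delta$ angles has absolutely summable Fourier coefficients. Removing the terms in $\partial A$ therefore gives $\rho_0=e^\Phi P^A\otimes P^B$, where $\Phi$, including the normalizing constant, has weight $c\le C|\partial A|$. Lemma 1 applies, and $\rho_0^A\otimes\rho_0^B\le e^{2c}P^A\otimes P^B\le e^{3c}\rho_0$.

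For the dynamics, put $W=\sum_{I\in\partial A}W_I$, and let $\mathcal L^0_t$ be the generator with $W$ removed. Its path law is a product. By Girsanov's theorem and Itô's formula for $W$, the true path law has density $e^\Phi$ with respect to this product, where

$$
\Phi=-\tfrac12\Big[W(t',\mathcal X_{t'})\Big]_{t'=t}^{t+\tau_0}+\int_t^{t+\tau_0}\Big(\tfrac12(\partial_{t'}+\mathcal L^0_{t'})W-\tfrac14|\nabla W|^2\Big)(t',\mathcal X_{t'})\,dt' .
$$

The integrand is a sum of at most $C|\partial A|$ terms. Each is a derivative of some $W_I$ of order at most two, possibly multiplied by another such derivative or by a bounded function of one side. Hence $\Phi$ has weight at most $C(1+\tau_0)|\partial A|$, and Lemma 1 applies again. ∎

### 3.2 Jump Processes

The exact times of the updates at the cut carry infinite information. We record only enough of their digits to determine the order of the updates.

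**Proposition 2.** *For type (J), each $\mathcal K_{t,t+\tau_0}$ is $(e^{C(1+\tau_0)|\partial A|},s)$-separable, where $s>0$ depends only on $\Delta$ and $q$.*

*Proof.* Realize each update as a function of the time, the old value and an independent uniform variable. For $I\in\partial A$, let $\mathcal N(I)$ consist of the at most $\Delta^2$ interactions that meet $I$, including $I$ itself.

Divide $[t,t+\tau_0]$ into $\lceil\tau_0\rceil$ equal intervals. For each of them and each $I\in\partial A$, build a binary tree by bisecting every interval that contains at least two rings of clocks in $\mathcal N(I)$. Label each leaf as empty or by the clock that rings in it. If that clock is $I$, also record $x_I$ before and after the update. The transcript $Z$ is the list of these labelled trees.

*Product structure.* Fix a possible transcript $z$. Call a clock *compatible* if, in every tree that monitors it, it rings once in each leaf bearing its label and in no other leaf. If all clocks are compatible, then $z$ determines the order of any two overlapping updates of which one belongs to $\partial A$.

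Choose any compatible ring times for the clocks in $\partial A$. Run the system on $A$ from $x_A$, using the true updates inside $A$ and writing the recorded new values into $I\cap A$ at the chosen times. Let $E_A$ be the event that the clocks inside $A$ are compatible and that the overwritten values agree with the recorded old ones. Updates on disjoint sets commute, so neither $E_A$ nor the final state on $E_A$ depends on the chosen times.

Define $E_B$ in the same way. Let $E_\partial$ be the event that the clocks in $\partial A$ are compatible and that their updates map the recorded old values to the recorded new ones. Induction over the rings shows that $\{Z=z\}=E_A\cap E_B\cap E_\partial$, and that on this event the two runs produce the true final state. The two runs and $E_\partial$ use independent randomness. Hence $\mathbb P(\mathcal X_{t+\tau_0}\in\cdot\,,Z=z\mid\mathcal X_t=x)$ is a product kernel.

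*Domination.* Let $N(z)$ be the total number of nodes. Listing them in preorder is a prefix code over $Q=2+\Delta^2+q^{2\Delta}$ symbols. By Kraft's inequality, there is a probability measure with $m(z)\ge Q^{-N(z)}$. Divide the product kernel by $m(z)$ to obtain $K_z$, and take $\ell=Q^{N}$.

*Moment bound.* Consider one tree, with $N_1$ nodes. Let $g_1,\dots,g_n$ be the successive waiting times of the rings it monitors. Every internal node contains two consecutive rings, and two rings at distance $g$ lie together in at most $\log_2(2/g)$ nodes. Thus $N_1\le1+2\sum_j\log_2(2/g_j)$, and

$$
\mathbb E\,2^{N_1/4}\le2^{1/4}\sum_{n\ge0}\Delta^{2n}\int_{\sum g_j\le1}\prod_{j\le n}\Big(\frac2{g_j}\Big)^{1/2}dg
=2^{1/4}\sum_{n\ge0}\frac{(\sqrt{2\pi}\,\Delta^2)^n}{\Gamma(1+n/2)}=:C_0<\infty .
$$

Color $\partial A$ with $\chi=\Delta^4$ colors so that the families $\mathcal N(I)$ of one color are disjoint. The sizes of the trees of one color are independent. Hölder's inequality then gives $\mathbb E\,2^{N/(4\chi)}\le C_0^{\lceil\tau_0\rceil|\partial A|/\chi}$, for every initial state. The claim follows with $s=1/(4\chi\log_2Q)$. ∎

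## 4 Analysis of Separable Chains

In this section, the two sides of the cut have no internal structure. Let $X_0,\dots,X_n$ be a Markov chain on $\Omega_A\times\Omega_B$, with laws $\rho_t$ and kernels $K_t$ from time $t-1$ to time $t$. We assume:

- **(A1)** $\|K_t\|_{L^{4/3}(\rho_t)\to L^4(\rho_{t-1})}\le M$ for all $t$. Equivalently, $\mathbb E|f(X_{t-1})g(X_t)|\le M\|f\|_{4/3}\|g\|_{4/3}$ for all $f,g$.
- **(A2)** $\rho_0$ and all $K_t$ are $(\Lambda,s)$-separable.
- **(A3)** The density $\kappa=d(\rho_0^A\otimes\rho_0^B)/d\rho_0$ exists and is at most $\Lambda$.

Denote the components of $\rho_0$ by $\sigma_z$ and those of $K_t$ by $K_{t,z}$. We extend the chain by a transcript $Z=(Z_0,\dots,Z_n)$, using the joint law

$$
m_0(dz_0)\,\sigma_{z_0}(dx_0)\prod_{t=1}^nm_t(dz_t)\,K_{t,z_t}(x_{t-1},dx_t). \tag{4}
$$

Then $[\ell_t(Z_t)]_s\le\Lambda$. Given $Z$, the sequences $(X_t^A)$ and $(X_t^B)$ are independent Markov chains.

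### 4.1 Information in the Transcript

The transcript grows with $n$, but what it reveals about a single time step stays bounded, because hyperboundedness erases old information. A related balance of information in filtering is studied in [21].

**Lemma 2.** *Let $Y$ be any function of $(X_{t-1},X_t)$, and let $j$ be the density of its conditional law given $Z$ with respect to its unconditional law. Then $[j(Y)]_{s/18}\le(M\Lambda)^9$.*

*Proof.* We use Hölder's inequality $[YY']_a\le[Y]_b[Y']_c$, $1/a=1/b+1/c$, which holds for all positive exponents. Densities of transcripts refer to products of the measures $m_t$.

*The past.* Let $p_t$ be the density of $(Z_0,\dots,Z_t)$, with $p_{-1}=1$. Let $u_t$ be the density, with respect to $\rho_t$, of $X_t$ given these variables. Put $\Gamma_t=\ell_t(Z_t)\,p_{t-1}/p_t$. Since $\mathbb E[p_{t-1}/p_t]\le1$, we have $[\Gamma_t]_{s/2}\le\Lambda$. The domination in (A2) gives

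$$
u_0\le\Gamma_0,\qquad u_t\le\Gamma_t\,K_t^*u_{t-1}.
$$

Let $V_t=\|u_t\|_{L^2(\rho_t)}$. As $\|u_{t-1}\|_1=1$, interpolation gives $\|u_{t-1}\|_{4/3}\le V_{t-1}^{1/2}$. By (A1), applied to the adjoint, $V_t\le M\Gamma_tV_{t-1}^{1/2}$. Therefore

$$
[V_t]_{s/4}\le M\Lambda\,[V_{t-1}]_{s/4}^{1/2},
$$

and $[V_t]_{s/4}\le(M\Lambda)^2$ by induction. Since $\mathbb E[u_t(X_t)\mid Z_0,\dots,Z_t]=V_t^2$, Jensen's inequality yields $[u_t(X_t)]_{s/8}\le(M\Lambda)^4$.

*The future.* Let $\bar p_t$ be the density of $(Z_{t+1},\dots,Z_n)$, with $\bar p_n=1$. The density of $X_t$ given these variables is $v_t=\bar p_t^{\,-1}K_{t+1,Z_{t+1}}\cdots K_{n,Z_n}1$. We have $v_n=1$ and

$$
v_{t-1}\le\ell_t(Z_t)\,(\bar p_t/\bar p_{t-1})\,K_tv_t,\qquad \mathbb E[\bar p_t/\bar p_{t-1}]\le1 .
$$

The same induction, run backwards, gives $[v_t(X_t)]_{s/8}\le(M\Lambda)^4$.

*Both together.* By (4), the density $J$ belonging to the full pair satisfies

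$$
J(X_{t-1},X_t)\le u_{t-1}(X_{t-1})\cdot\ell_t(Z_t)\cdot v_t(X_t)\cdot\frac{p_{t-1}\bar p_t}{p_n}.
$$

The last factor has expectation at most one. Hölder's inequality with exponents $s/8,\,s,\,s/8,\,s$ proves the claim for $J$. For general $Y$, the density $j$ is the conditional expectation of $J$ given $Y$ under the unconditional law $\pi$ of the pair. Hence, for $a>0$,

$$
\mathbb E\,j^a=\mathbb E\int j^{1+a}d\pi\le\mathbb E\int J^{1+a}d\pi=\mathbb E\,J^a. \qquad∎
$$

### 4.2 Low-rank Approximation

By Lemma 2, each side remains hyperbounded after conditioning on $Z$, outside a rare event. Lemma 3 in the appendix then shows that it has only boundedly many singular values above $1/3+\delta$. These contribute low-rank terms, whatever happens on the other side. The remainder is contracted on *both* sides, which is the origin of the threshold $2\alpha$.

**Theorem 1.** *Assume (A1)–(A3), and let $\varepsilon\in(0,1)$ and $\delta\in(0,1/6]$. The following statements hold with an absolute constant $C$.*

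*(i) If $\|g\|_{L^2(\rho_n)}\le1$, there is $\varphi$ with $\operatorname{rank}_A\varphi\le(2M\Lambda/\varepsilon)^{C/(s\delta)}$ and*
$$
\|K_1\cdots K_ng-\kappa\varphi\|_{L^2(\rho_0)}\le(1/3+\delta)^{2n}+\varepsilon .
$$

*(ii) If $\|f\|_{L^2(\rho_0)}\le1$ and $\|g\|_{L^2(\rho_1)}\le1$, there is $\varphi$ with $\operatorname{rank}_A\varphi\le(2M\Lambda/\varepsilon)^{C/s}$ and*
$$
\|f-\kappa\varphi\|_{L^2(\rho_0)}\le2\,[f(X_0)-g(X_1)]_2+\varepsilon .
$$

*Proof.* Put $\eta=\varepsilon^3/(64nM^2)$ and $H=(M\Lambda)^9\eta^{-18/s}$. Conditional densities are taken in jointly measurable versions. The spectral projections below are strong limits of polynomials, and hence measurable in $Z$. We write $\|\cdot\|_Z$ for $L^2$ norms under the conditional laws given $Z$.

*Step 1: A rare event.* Let $j_t^A$ and $h_t^A$ be the densities from Lemma 2 for $(X^A_{t-1},X^A_t)$ and for $X_t^A$, respectively. Consider the events

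$$
G_t^A=\big\{\,j_t^A(X^A_{t-1},X^A_t)\le H,\quad \eta\le h^A_{t-1}(X^A_{t-1})\le H,\quad \eta\le h^A_t(X^A_t)\,\big\}.
$$

Each upper bound fails with probability at most $\eta$, by Lemma 2 and Markov's inequality. Each lower bound fails with probability $\mathbb E\int h\,1_{h<\eta}\,d\rho^A\le\eta$. Define $G_t^B$ likewise, and let $G$ be the intersection of all these events. Then $\mathbb P(G^c)\le8n\eta$.

The product $K_1\cdots K_n$ also satisfies the bound in (A1). For $\|f\|_2,\|g\|_2\le1$, applying this bound to $|f|^{3/2}$ and $|g|^{3/2}$ gives

$$
\mathbb E\big[|f(X_0)g(X_n)|\,1_{G^c}\big]\le\mathbb P(G^c)^{1/3}M^{2/3}\le\varepsilon/2. \tag{5}
$$

*Step 2: Splitting the conditional operators.* Fix $Z$, and set

$$
T_t\phi(x)=\mathbb E[\phi(X_t^A)\,1_{G_t^A}\mid X^A_{t-1}=x,\,Z].
$$

This is a contraction between the conditional $L^2$ spaces. On $G_t^A$, the conditional law of the pair is at most $H$ times its unconditional law. Moreover,

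$$
\|\phi\,1_{h\ge\eta}\|_{L^{4/3}(\rho^A)}\le\eta^{-3/4}\|\phi\|_{L^{4/3}(h\rho^A)}.
$$

By (A1), the norm of $T_t$ from $L^{4/3}$ to $L^4$ of the conditional laws is thus at most $M'=HM\eta^{-3/2}$.

Let $P_t$ be the spectral projection of $T_tT_t^*$ onto $((1/3+\delta)^2,1]$. By Lemma 3, its rank is at most $k=(9M')^{4/\delta}$. Define

$$
T^A=T_1\cdots T_n,\qquad R^A=(\mathrm{Id}-P_1)T_1\cdots(\mathrm{Id}-P_n)T_n .
$$

Then $\|R^A\|\le(1/3+\delta)^n$, and telescoping shows that $T^A-R^A$ has rank at most $nk$. Define $T^B$ and $R^B$ likewise. Conditional independence and the Markov property give

$$
\mathbb E[g(X_n)1_G\mid X_0,Z]=(T^A\otimes T^B)g=f_Z+(R^A\otimes R^B)g,
$$

where

$$
f_Z=\big((T^A-R^A)\otimes T^B+R^A\otimes(T^B-R^B)\big)g .
$$

Thus $\operatorname{rank}_Af_Z\le2nk$ and $\|f_Z\|_Z\le2\|g\|_Z$. The ranges of $T^A$ and $R^A$ lie in the closure of the range of $T_1$, and similarly for $B$. Hence $f_Z$ vanishes unless $h_0^A\le H$ and $h_0^B\le H$.

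*Step 3: Averaging over the transcript.* We have

$$
K_1\cdots K_ng=\mathbb E[g(X_n)1_{G^c}\mid X_0]+\mathbb E[(R^A\otimes R^B)g(X_0)\mid X_0]+\mathbb E[f_Z(X_0)\mid X_0]. \tag{6}
$$

The first term has norm at most $\varepsilon/2$, by (5) and duality. The second has norm at most $(1/3+\delta)^{2n}$, because $\mathbb E\|g\|_Z^2\le1$.

Given $Z$, the density of $X_0$ with respect to $\rho_0$ is $\kappa h_0^Ah_0^B$. By Bayes' formula, the third term in (6) is therefore the mean of the random function $\Psi_Z=\kappa h_0^Ah_0^Bf_Z$. The density is at most $\Lambda H^2$ wherever $f_Z\ne0$, so

$$
\mathbb E\|\Psi_Z\|^2_{L^2(\rho_0)}\le\Lambda H^2\,\mathbb E\|f_Z\|_Z^2\le4\Lambda H^2 .
$$

We now use Maurey's sampling argument [22]. The average of $N=\lceil16\Lambda H^2/\varepsilon^2\rceil$ independent copies of $\Psi_Z$ has mean squared error at most $\varepsilon^2/4$, so some realization is within $\varepsilon/2$ of the mean. It has the form $\kappa\varphi$ with

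$$
\operatorname{rank}_A\varphi\le2nkN\le(2nM\Lambda/\varepsilon)^{C/(s\delta)}.
$$

This proves (i) for $n\le n_0=\lceil\log_4(1/\varepsilon)\rceil$. For $n>n_0$, apply the result for $n_0$ to $K_{n_0+1}\cdots K_ng$. The error is at most $4^{-n_0}+\varepsilon\le2\varepsilon$, and halving $\varepsilon$ completes (i).

*Step 4: Proof of (ii).* Take $n=1$ and $\delta=1/6$, and put $\zeta=[f(X_0)-g(X_1)]_2$. Write $T=T^A\otimes T^B$ and $\Pi=(\mathrm{Id}-P_1^A)\otimes(\mathrm{Id}-P_1^B)$. Define $\Pi'$ in the same way from the spectral projections of $T_1^*T_1$ on the two sides. Then $R^A\otimes R^B=\Pi T=T\Pi'$ has norm at most $1/4$. So $T$ is block diagonal, and its other block is a contraction. It follows that

$$
\|f\|_Z^2+\|g\|_Z^2-2\langle f,Tg\rangle_Z\ \ge\ \tfrac34\|\Pi'g\|_Z^2\ \ge\ 12\,\|(R^A\otimes R^B)g\|_Z^2 .
$$

By (5), the left side has expectation at most $\zeta^2+\varepsilon$. The second term in (6) thus has norm at most $(\zeta+\sqrt\varepsilon)/\sqrt{12}$. Since $\|f-K_1g\|_2\le\zeta$, we obtain $\|f-\kappa\varphi\|_2\le2\zeta+2\sqrt\varepsilon$. Replace $\varepsilon$ by $\varepsilon^2/4$. ∎

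## 5 Ranks of Metastable and Coherent Sets

Combining the two preceding sections gives the main result.

**Theorem 2 (Area Law).** *Consider a local system that is hyperbounded with rate $\alpha$ and defect $D$. Let the function $f$ and the number $\theta$ be given by one of the following.*

*(i) Evolved observables: $f=\mathcal K_\tau g$ with $\tau\ge0$ and $\|g\|_{L^2(\rho_\tau)}\le1$, and $\theta=9e^{-\gamma\tau}$ with $0<\gamma<2\alpha$.*

*(ii) Metastable and coherent sets: $f=1_S$ and $\theta=2\sqrt{\operatorname{leak}_\tau(S,S')}$, for any measurable $S,S'$ and $\tau\ge\tau_0$.*

*(iii) Slow eigenfunctions: the system is reversible, $f$ lies in the spectral subspace of $-\mathcal L$ for $[0,\lambda]$ with $\lambda<2\alpha$, $\|f\|_{L^2(\rho_0)}\le1$, and $\theta=0$.*

*Then, for every set of sites $A$ and every $\varepsilon\in(0,1)$, there is $\tilde f$ with*

$$
\|f-\tilde f\|_{L^2(\rho_0)}\le\theta+\varepsilon,\qquad\operatorname{rank}_A\tilde f\le R(|\partial A|,\varepsilon).
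$$

*The constant in (1) depends only on $\Delta,q,\beta$, and in addition on $\gamma/\alpha$ in (i) and on $\lambda/\alpha$ in (iii).*

*Proof.* By Propositions 1 and 2, the chain $X_t=\mathcal X_{t\tau_0}$ satisfies (A1)–(A3) with $M=e^{D/2}$, $s\ge1/C$ and $\log\Lambda\le C(1+1/\alpha)|\partial A|$. We may assume $\theta+\varepsilon<1$, since otherwise $\tilde f=0$ will do.

For (i), put $n=\lfloor\tau/\tau_0\rfloor$, and choose $\delta\in(0,1/6]$ with $(1/3+\delta)^2\le3^{-\gamma/\alpha}=e^{-\gamma\tau_0}$. Then $(1/3+\delta)^{2n}\le9e^{-\gamma\tau}$. Apply Theorem 1(i) to $\mathcal K_{n\tau_0,\tau}g$.

For (ii), apply Theorem 1(ii) with $g=\mathcal K_{\tau_0,\tau}1_{S'}$. The variable $f(X_0)-g(X_1)$ is the conditional expectation of $1_S(\mathcal X_0)-1_{S'}(\mathcal X_\tau)$ given $(X_0,X_1)$. Its second moment is therefore at most the leakage.

In both cases, using $\varepsilon/3$ in Theorem 1, we obtain an approximation $\kappa\varphi=\varphi'/\rho_0$ of norm at most two, where $\varphi'=\rho_0^A\rho_0^B\varphi$ has no larger rank than $\varphi$. Replace $1/\rho_0$ by the function $\omega$ from Lemma 4, with relative error $\varepsilon/3$. This adds at most $2\varepsilon/3$ to the error and multiplies the rank by at most $e^{C(1+|\partial A|)}\varepsilon^{-C}$.

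For (iii), put $\gamma=(\lambda+2\alpha)/2$, and define $\tau$ by $9e^{-(\gamma-\lambda)\tau}=\varepsilon/2$. By the spectral theorem, $f=e^{\lambda\tau}\mathcal K_\tau g$ with $\|g\|_2\le1$. Apply (i) with accuracy $\varepsilon e^{-\lambda\tau}/2$. The error for $f$ is at most $\varepsilon$. Since $e^{\lambda\tau}=(18/\varepsilon)^{\lambda/(\gamma-\lambda)}$, the rank bound again has the form (1). ∎

**Corollary 1 (TT Ranks).** *In each case of Theorem 2, and for any ordering of the sites with cutwidth $w$, there is a tensor train $\tilde f$ with*

$$
\|f-\tilde f\|_{L^2(\rho_0)}\le\sqrt d\,\theta+\varepsilon
$$

*whose ranks are at most $\exp\big(C[1+D+(1+1/\alpha)w]\big)\,(d/\varepsilon)^C$. The constant has the same dependence as in Theorem 2.*

*Proof.* Since $\rho_0$ is not a product measure, we pass to $\psi=f\sqrt{\rho_0}$ in the unweighted $L^2$ space. Let $\varepsilon'=\varepsilon/(4\sqrt d)$; as before, we may assume $\theta+\varepsilon'<1$. Apply Theorem 2 at each cut $A_k$, and approximate $\rho_0^{1/2}$ by Lemma 4. This shows that $\psi$ is within $\theta+3\varepsilon'$ of a function whose rank across $A_k$ obeys a bound of the stated form.

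The TT-SVD gives a tensor train $\varphi$ with these ranks, $\|\varphi\|\le1$ and $\|\psi-\varphi\|\le\sqrt d\,(\theta+3\varepsilon')$. Now use Lemma 4 for $\rho_0^{-1/2}$ and all cuts at once, and put $\tilde f=\omega\varphi$. This adds at most $\varepsilon'$ to the error and multiplies the ranks by at most $e^{C(1+w)}(d/\varepsilon)^C$. ∎

**Remark 2.**

(i) A left singular function of $\mathcal K_\tau$ with singular value $\sigma>0$ equals $\mathcal K_\tau g/\sigma$ for a unit vector $g$. It is therefore within $(9e^{-\gamma\tau}+\varepsilon)/\sigma$ of rank $R(|\partial A|,\varepsilon)$. These are the eigenfunctions of the forward-backward operator used in [3].

(ii) For a metastable set of a reversible system, the factor $\sqrt d$ is unnecessary. Let $f$ be the spectral projection of $1_S$ onto the rates in $[0,\alpha]$. For $\tau\ge\tau_0$,
$$
\tfrac12\operatorname{leak}_\tau(S,S)=\langle1_S,(\mathrm{Id}-\mathcal K_\tau)1_S\rangle\ge\tfrac23\|1_S-f\|_2^2 .
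$$
Case (iii) of Corollary 1 then gives a tensor train within $\sqrt{\operatorname{leak}_\tau(S,S)}+\varepsilon$ of $1_S$.

## 6 Examples

The following examples show that the main features of these bounds are necessary. All are reversible with respect to the uniform measure, and the first three are of type (J). We use that a unit vector with $N$ equal nonzero singular values requires rank at least $(1-\varepsilon^2)N$ for accuracy $\varepsilon$.

### 6.1 Independent Spins

Take $d=2m$ spins with values $\pm1$, each redrawn uniformly at rate one, and $A=\{1,\dots,m\}$. Then $\partial A=\emptyset$, and (3) holds with $\alpha=1$ and $D=0$ [16]. The eigenfunction $m^{-1/2}\sum_ix_ix_{m+i}$ has rate $2=2\alpha$ and $m$ equal singular values. Hence Theorem 2(iii) fails at $\lambda=2\alpha$.

Now freeze all spins. Then (2) holds for every $\alpha$ with $e^{D/2}=2^m$. The inner product function $(-1)^{\#\{i\le m\,:\,x_i=x_{m+i}=1\}}$ has rate zero and $2^m$ equal singular values. So the rank must grow exponentially with $D$.

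### 6.2 A Conserved Product

Let each $x_i$ lie in the symmetric group $S_3$. The update at $\{i,i+1\}$ replaces $(x_i,x_{i+1})$ by $(x_ih,h^{-1}x_{i+1})$, with $h$ uniform. In the coordinates $y_k=x_1\cdots x_k$, the variables $y_1,\dots,y_{d-1}$ are redrawn independently, and $y_d$ is conserved. By tensorization and the chain rule for entropy, (3) holds with an absolute constant $\alpha$ and $D=\log6$.

Let $\varrho$ be the two-dimensional orthogonal irreducible representation of $S_3$. The function

$$
f=\sqrt2\,\varrho(y_d)_{11}=\sqrt2\sum_{i_1,\dots,i_{d-1}}\varrho(x_1)_{1i_1}\varrho(x_2)_{i_1i_2}\cdots\varrho(x_d)_{i_{d-1}1}
$$

has unit norm and rate zero. Let $A$ be the set of odd sites, so that $|\partial A|=d-1$. Every summation index occurs in one odd and one even factor. By Schur orthogonality, the sum is a singular value decomposition with $2^{|\partial A|}$ equal singular values. So the rank must grow exponentially with $|\partial A|$. In the natural ordering, the same function has TT ranks two.

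### 6.3 A Spectral Gap without Hyperboundedness

Finally, (A1) cannot be replaced by a spectral gap in Theorem 1. The example is a classical analogue of the construction in [13]. It is separable, but not local within the two sides.

By Kassabov's theorem [23], the groups $\mathrm{SL}_n(\mathbb F_2)$, with $n$ divisible by three, have symmetric generating sets $\Sigma_n$ of bounded size whose Cayley graphs have a uniform spectral gap. On pairs of nonzero vectors in $\mathbb F_2^n$, consider the lazy chain with moves $(x,y)\mapsto(hx,h^{-\top}y)$, where $h$ is uniform in $\Sigma_n$. It satisfies (A2) and (A3) with $s=1$ and $\Lambda=2|\Sigma_n|$.

The group has two orbits, distinguished by $x\cdot y$. The eigenvalue one is thus double and is followed by a uniform gap. However, the invariant function $(-1)^{x\cdot y}$ is a submatrix of a Hadamard matrix, with spectral norm at most $2^{n/2}$ and Frobenius norm $2^n-1$. Any approximation of rank $r$ therefore has squared error at least $1-r2^n/(2^n-1)^2$.

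## 7 Summary

We have shown that metastable sets, coherent sets and slow eigenfunctions of hyperbounded local systems obey an area law on arbitrary graphs of bounded degree. For eigenfunctions, it holds up to the sharp threshold $2\alpha$. When $\alpha$ is bounded below and the cutwidth and defect are $O(\log d)$, the TT ranks are polynomial in the dimension. This justifies the ansatz of [3] for this class of systems.

These are approximation results. We have not shown that the global SVD in AMUSEt, or any other efficient algorithm, finds the approximations from data. Mean-field interactions and initial laws that are not of Gibbs form are also outside Theorem 2.

## Appendix A. Auxiliary Results

Miclo [24] showed that hyperboundedness limits the spectrum of a reversible Markov operator near one. We need a quantitative version for singular values and include a proof for completeness. Its Gaussian test functions are in the spirit of [25].

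**Lemma 3.** *Let $\nu_0,\nu_1$ be probability measures, and let $\nu$ be a nonnegative measure on the product space whose marginals are at most $\nu_0$ and $\nu_1$. Define $T:L^2(\nu_1)\to L^2(\nu_0)$ by $\langle f,Tg\rangle=\int f(x)g(y)\,d\nu$. Suppose that $\|T\|_{L^{4/3}\to L^4}\le M$ with $M\ge1$, and let $\delta>0$. Then the spectral subspace of $TT^*$ for $((1/3+\delta)^2,1]$ has dimension at most $(9M)^{4/\delta}$.*

*Proof.* Let $f_1,\dots,f_k$ be orthonormal in this subspace. The polar decomposition provides orthonormal $g_1,\dots,g_k$ with $\langle f_i,Tg_i\rangle\ge1/3+\delta$. Write

$$
k^{-1/2}(f_i(x))_i=a(x)u(x),\qquad k^{-1/2}(g_i(y))_i=b(y)v(y),
$$

with $a,b\ge0$ and unit vectors $u,v\in\mathbb R^k$. Then $a^2\nu_0$ and $b^2\nu_1$ are probability measures, and $\int ab\,\langle u,v\rangle\,d\nu\ge1/3+\delta$. In particular, $c=\int ab\,d\nu$ lies in $[1/3,1]$.

For a standard Gaussian vector $\xi\in\mathbb R^k$ and $t^2=\frac9{32}\log k$, put

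$$
f_\xi=a^{3/2}e^{t\langle\xi,u\rangle},\qquad g_\xi=b^{3/2}e^{t\langle\xi,v\rangle}.
$$

Under the probability measure $c^{-1}ab\,\nu$, the mean of $1/(ab)$ is at most $1/c$, so the mean of $\log(ab)$ is at least $\log c$. Jensen's inequality for this measure gives

$$
\mathbb E\langle f_\xi,Tg_\xi\rangle=e^{t^2}\int(ab)^{3/2}e^{t^2\langle u,v\rangle}d\nu\ \ge\ c^{3/2}e^{(4/3+\delta)t^2}. \tag{7}
$$

Next, let $\vartheta=16t^2/9=\frac12\log k$, and let $x,x'$ be independent with law $a^2\nu_0$. Orthonormality gives $\mathbb E\langle u(x),u(x')\rangle^2=1/k$. Using $e^{\vartheta r}\le1+e^\vartheta|r|$ for $|r|\le1$, we find

$$
\mathbb E\Big(\int f_\xi^{4/3}d\nu_0\Big)^2=e^\vartheta\,\mathbb E\,e^{\vartheta\langle u(x),u(x')\rangle}\le e^\vartheta\big(1+e^\vartheta k^{-1/2}\big)=2e^\vartheta .
$$

Hence $\mathbb E\|f_\xi\|_{4/3}^2\le2^{3/4}e^{4t^2/3}$, and the same holds for $g_\xi$. By the hypothesis and the Cauchy–Schwarz inequality, the left side of (7) is at most $2^{3/4}Me^{4t^2/3}$. It follows that $k^{9\delta/32}=e^{\delta t^2}\le3^{3/2}2^{3/4}M\le9M$. ∎

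The second result supplies low-rank approximations of powers of the Gibbs density with small relative error.

**Lemma 4.** *Let $\rho_0$ be the initial density of a local system, $a\in[-1,1]$ and $\varepsilon\in(0,1)$. Let $A_1\subset\dots\subset A_m$ be sets of sites with $|\partial A_k|\le w$. Then there is $\omega$ with $(1-\varepsilon)\rho_0^a\le\omega\le\rho_0^a$ and $\operatorname{rank}_{A_k}\omega\le e^{C(1+w)}(m/\varepsilon)^C$ for all $k$.*

*Proof.* For type (J), the function $\rho_0^a$ itself has ranks at most $q^{\Delta w}$.

For type (D), expand $e^{-aU_I}=\sum_{j\ge0}E_{I,j}$, where the $j$-th partial sum is the infimum of $e^{-aU_I}$ over the dyadic cube of level $j$ containing the point. Then $0\le E_{I,j}\le C2^{-j}e^{-aU_I}$, and $E_{I,j}$ has rank at most $2^{\Delta j}$ across any cut.

For fixed $x$, let $(j_I)_{I\in\mathcal I}$ be independent with $\mathbb P(j_I=j)=E_{I,j}(x_I)e^{aU_I(x_I)}$. Then $\mathbb E\,2^{j_I/2}\le C_1$ for a constant $C_1$. Put $N=\lceil2\log_2(mC_1^w/\varepsilon)\rceil$. By Markov's inequality, the constraints

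$$
\sum_{I\in\partial A_k}j_I\le N,\qquad k=1,\dots,m,
$$

hold together with probability at least $1-\varepsilon$. Let $\omega$ be obtained from the product expansion of $\rho_0^a$ by keeping only the terms that satisfy them. Then $(1-\varepsilon)\rho_0^a\le\omega\le\rho_0^a$.

To bound the rank across $A_k$, fix the indices $j_I$ for $I\in\partial A_k$. There are at most $2^{N+w}$ choices, and for each of them the product of the corresponding factors has rank at most $2^{\Delta N}$. Apart from these indices, a constraint for $l<k$ involves only interactions inside $A_k$, and a constraint for $l>k$ only interactions inside its complement. The remaining sum therefore factorizes, and $\operatorname{rank}_{A_k}\omega\le2^{(\Delta+1)N+w}$. ∎
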